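\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\Res}{Res}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{In-place extended gcd of polynomials in quasi-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The half-gcd algorithm is fast but uses a workspace of at least linear size.
The classical Euclidean algorithm needs no such workspace but takes quadratic time.
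We remove this trade-off for univariate polynomials over a field, on an algebraic RAM with writable inputs.
Let $A$ be monic of degree $n$ and let $\deg B<n$.
We give a deterministic algorithm that overwrites the $2n$ cells of $A$ and $B$ with any two consecutive Euclidean remainders and the corresponding cofactors of $B$, and that can also return to $A$ and $B$.
It stores $O(1)$ other field elements and takes time $O(\M(n)\log^3 n)$, where $\M$ is the cost of in-place accumulating multiplication.
This is $O(n\log^4 n)$ with $O(1)$ pointers if a suitable root of unity is given, and $n\log^{O(1)}n$ with $O(\log\log n)$ pointers over any field.
Within the same bounds we replace $B$ by its inverse modulo $A$ when it exists, accumulate the gcd and the B\'ezout coefficients, and compute the resultant.
In the last two cases both inputs are restored.
\end{abstract}

\section{Introduction}

Modular inverses, rational reconstruction and resultants all rest on the extended Euclidean algorithm.
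In its classical quadratic form, this algorithm can run inside its own input, because the cofactors grow exactly as fast as the remainders shrink.
This is the register sharing of Proos, Kaye and Zalka~\cite{PZ,KZ}.
The half-gcd algorithm~\cite{Knuth,Sch71,Moenck,BGY} takes quasi-linear time, but it stores transition matrices of linear size next to the input.

For several other operations, speed is known not to require memory.
Multiplication~\cite{Roche,HR,GGR19}, division, evaluation and interpolation~\cite{GGR20} have fast algorithms that work in their initially free output space.
Dumas and Grenet~\cite{DG} dispensed even with that space.
By allowing inputs to be modified and then restored, they obtained fast in-place algorithms for $C\pe AB$, and later for Toeplitz operations and remainders~\cite{DGrem}.
In neighbouring models, Morrison Orozco, Sheffield and Williams~\cite{MSW} evaluate arithmetic circuits in borrowed memory, with an overhead exponential in the multiplicative depth.
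Halpenny, Sireesh and Wallden~\cite{HSW} invert integers modulo $2^n$ with $O(n^{1+\varepsilon})$ quantum gates and no ancilla, while register-sharing circuits for general moduli remain quadratic~\cite{Luo}.
We know of no earlier subquadratic algorithm that overwrites a polynomial with its inverse modulo an arbitrary polynomial using $o(n)$ extra space.

We show that the whole extended Euclidean algorithm can be run in quasi-linear time in the model of Dumas and Grenet.
For polynomials of degree $n$ over a field, we move from any stage of the algorithm to any other, forwards or backwards, inside the $2n$ input cells.
We use $O(1)$ further field elements and time $O(\M(n)\log^3n)$, where $\M$ is the cost of $C\pe AB$.
No assumption is made on the degrees of the quotients.
Both inputs must be writable.

The obstacle is that this computation loses no information, so it frees no cell in which to put a transition matrix.
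Rebuilding that matrix in borrowed memory whenever it is needed would multiply the number of recursive calls, and so raise the exponent.
Our algorithm never forms it.
Each column that should be multiplied by the transition matrix is instead \emph{divided} by the smaller $2\times2$ matrix on which the recursive call works.
The quotient is unaffected by the Euclidean steps.
The remainder lies in a space whose dimension these steps preserve, so it can be passed down the recursion in a fixed number of cells.
Each level adds only a bounded number of such columns.

The smaller matrices have to be completed with borrowed cells, which the recursion scrambles.
We undo this with two borrowed areas and three passes: forwards with the first area, backwards with both, and forwards with the second.
The Euclidean algorithm has then advanced once, and both areas are intact.

Section~\ref{sec:model} fixes the model and the basic routines.
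Section~\ref{sec:steps} describes how the data are stored and how one step is performed.
The recursion and the main result, Theorem~\ref{thm:main}, are in Section~\ref{sec:hgcd}.
Applications follow in Section~\ref{sec:appl}.

\section{Computational model}\label{sec:model}

We use the algebraic RAM of~\cite{DG}.
A \emph{cell} holds an element of a field $\F$, and a \emph{pointer} holds an integer of $O(\log n)$ bits.
Pointer arithmetic and field operations, including inversions and zero tests, have unit cost.
The data occupy an array of $2n$ cells.
An algorithm is \emph{in-place} if it uses $O(1)$ other cells and pointers, apart from a call stack of pointers.
It is \emph{over-place} if, moreover, its result replaces its input.
To \emph{borrow} cells is to use them, whatever they contain, and to restore them afterwards.
A segment of the array can be rotated over-place in linear time, by three reversals.

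We fix an in-place routine that performs $C\pe AB$ in time $\M(k)$, for $k$ a power of two and $A,B\in\F[x]_{<k}$.
It must restore $A$ and $B$, and it may borrow $O(k)$ contiguous cells.
As usual, we take $\M$ to be defined for all $k$, with $\M(k)/k$ nondecreasing and $\M(2k)=O(\M(k))$.
We write
\[\D(k)=\M(k)\log(2k).\]
The stack of this routine is the only call stack that we shall use.

The FFT-based routine of~\cite{DG} takes time $O(k\log k)$ and needs no stack, given a primitive $2k$-th root of unity.
Suppose that one primitive $2^j$-th root of unity with $2n\le 2^j<4n$ is given.
The others follow by squaring, so we can take $\M(k)=O(k\log n)$.
We call this the \emph{FFT case}.
To cover the other fields we use a standard cancellation from catalytic computation~\cite{BC,BCKLS}.

\begin{lemma}\label{lem:borrow}
Let $\mu$ be bilinear and let $L_1,L_2,L_3$ be linear.
Suppose that the value of each of these maps can be added in-place to an array, with the arguments restored.
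Then $y\pe L_3\mu(L_1a,L_2b)$ can be performed with $O(1)$ such operations, linear extra time and three borrowed arrays $U,V,W$.
\end{lemma}
\begin{proof}
To subtract a value, negate the target before and after adding it.
The sequence
\[y\me L_3W;\quad W\pe\mu(U,V);\quad y\pe L_3W;\quad W\me\mu(U,V)\]
adds $L_3\mu(U,V)$ to $y$.
Use it four times, adding and removing $L_1a$ and $L_2b$ according to
\[\mu(L_1a,L_2b)=\mu(U+L_1a,V+L_2b)-\mu(U+L_1a,V)-\mu(U,V+L_2b)+\mu(U,V).\qedhere\]
\end{proof}

\begin{lemma}\label{lem:anyfield}
Over any field one can take $\M(k)=k\log^{O(1)}(2k)$, with a stack of $O(\log\log k)$ pointers.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:borrow} to the recursion of Sch\"onhage and Strassen~\cite{SS,Sch77}, for arbitrary lengths $k$.
Bounded lengths are handled by the schoolbook method.
Choose $\ell\in\{2,3\}$ nonzero in $\F$, and let $m$ be the least power of $\ell$ with $m\ge4\sqrt k$.
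In $\mathcal R=\F[y]/\Phi_{\ell m}(y)$, where $\Phi_j$ is the $j$-th cyclotomic polynomial, $y$ is a principal $\ell m$-th root of unity.

We have $AB=L_3\mu(L_1A,L_1B)$ for the following maps.
The map $L_1$ cuts a polynomial into at most $m$ blocks of length $\fl{m/2}$, pads with zeros, and applies the DFT of length $\ell m$ over $\mathcal R$.
The map $\mu$ consists of $\ell m$ products of polynomials of length $(\ell-1)m\le 24\sqrt k$.
The map $L_3$ reduces these products modulo $\Phi_{\ell m}$, applies the inverse DFT, and adds up the shifted blocks.

The radix-$\ell$ FFT and its inverse are over-place and take time $O(k\log k)$.
Indeed $\mathcal R=\mathcal K[y]/(y^m-\zeta)$ with $\mathcal K=\F[\zeta]/\Phi_\ell(\zeta)$.
Multiplying by a power of $y$ is thus a rotation with scalings by powers of $\zeta$, and an $\ell$-point transform acts coefficientwise over $\mathcal K$.
Long division by $\Phi_{\ell m}$, which has at most three terms, is over-place, invertible and of linear cost.
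So $L_1$ and $L_3$ can be accumulated by transforming, adding and transforming back.

The products in $\mu$ are accumulated recursively, one at a time.
The time per coefficient then satisfies $\theta(k)\le O(\theta(24\sqrt k))+O(\log k)$.
The depth is $O(\log\log k)$, so $\theta$ is polylogarithmic.
The borrowed arrays have total size $O(k)$, and no extra cell is held across a recursive call.
\end{proof}

We work with Laurent series in $1/x$, with their usual degree, and write $\fl{\cdot}$ for the polynomial part.
For a monic polynomial $Q$ we put $\hat Q=x^{-\deg Q}Q$.
Leading ones are not stored; a routine that needs one puts it in a temporary cell.
The scalar case of the next lemma is the over-place triangular Toeplitz algorithm of~\cite{DGrem}.

\begin{lemma}\label{lem:tri}
Let $H$ be a square matrix of order $1$ or $2$ over $\F[1/x]$ whose constant term is the identity and whose other coefficients are stored.
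Let $0\le e_i\le w=O(n)$.
The map
\[u\longmapsto\bigl(\fl{Hu}_i\bmod x^{e_i}\bigr)_i\qquad\text{on }\textstyle\prod_i\F[x]_{<e_i}\]
is bijective.
If $u$ is stored apart from $H$, this map and its inverse can be applied over-place in time $O(\D(w))$.
\end{lemma}
\begin{proof}
First, any range of coefficients of a product of two stored polynomials of length at most $w$ can be added to other cells in time $O(\M(w))$.
For bounded $w$, use the schoolbook method.
Otherwise cut the factors and the target into $O(1)$ contiguous pieces of length at most $k$, where $k=\Theta(w)$ is a power of two.
Take $k$ small enough that, outside any three pieces, the array has an interval with room for $4k$ cells and for those borrowed by the multiplication.
Apply Lemma~\ref{lem:borrow} to each triple of pieces, with $L_1,L_2$ padding to length $k$ and $L_3$ selecting coefficients.

Now order the coefficients of $u$ by degree.
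The map is unit triangular, hence bijective.
Cut the range of degrees into two halves.
To apply the map, apply the lower diagonal block recursively, add the contribution of the upper half to the lower half, and apply the upper diagonal block recursively.
The middle operation consists of at most four ranges of products as above, so the total time is $O(\D(w))$.
For the inverse, undo these operations in the opposite order.
With dyadic ranges, a range determines its parent and which half of it it is, so no stack is needed.
\end{proof}

In particular, $u\mapsto\fl{\hat Q^{\pm1}u}$ is over-place.
So is Euclidean division by a monic $Q$ of degree $\delta$, as well as its inverse.
Indeed, the quotient of $P$ is $\fl{\hat Q^{-1}\fl{P/x^\delta}}$, and subtracting the low part of its product with $Q$ leaves the remainder in the other $\delta$ cells.

\section{In-place Euclidean steps}\label{sec:steps}

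\subsection{States}

A \emph{state} of \emph{shape} $(\rho,\tau)$ is a polynomial matrix
\[G=\begin{pmatrix}r&t\end{pmatrix}=\begin{pmatrix}r_1&t_1\\r_2&t_2\end{pmatrix}\]
in which $r_1$ is monic of degree $\rho$, $t_2$ is monic of degree $\tau$, $\deg r_2<\rho$ and $\deg t_1<\tau$.
It occupies $2(\rho+\tau)$ cells, and every content of these cells is a state.
Its \emph{slopes} $\alpha=r_2/r_1$ and $\beta=t_1/t_2$ have negative degree.

If $r_2\ne0$, let $c$ be its leading coefficient.
Then $q=\fl{c/\alpha}$ is monic of degree $d=\rho-\deg r_2\ge1$.
The \emph{forward step} of $G$ is
\begin{equation}\label{eq:step}
S=\begin{pmatrix}0&1/c\\-c&q\end{pmatrix},\qquad
SG=\begin{pmatrix}r_2/c&t_2/c\\qr_2-cr_1&qt_2-ct_1\end{pmatrix}.
\end{equation}
The matrix $SG$ is a state of shape $(\rho-d,\tau+d)$.
We attach to each state an integer \emph{position} $p$, which this step increases by $d$.

The \emph{mirror image} of a state is obtained by exchanging its rows, exchanging its columns, and negating its position.
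A \emph{backward step} is the mirror image of a forward step; it exists if $t_1\ne0$.
By~\eqref{eq:step}, the forward step of the mirror image of $SG$ has parameters $1/c$ and $q$.
Hence the backward step of $SG$ is $\left(\begin{smallmatrix}q&-1/c\\c&0\end{smallmatrix}\right)=S^{-1}$.
All notions below are symmetric under mirroring, so we prove only the forward statements.

Let $A$ be monic of degree $n\ge1$ and let $\deg B<n$.
The \emph{true states} are
\[G_0=\begin{pmatrix}A&0\\B&1\end{pmatrix},\quad\text{at position }0,\]
and its successive images under forward steps.
We likewise speak of true positions and true steps.
The true state at position $p$ has shape $(n-p,p)$, so it occupies $2n$ cells.
Its entries $r_1,r_2$ are consecutive Euclidean remainders of $A$ and $B$, up to nonzero scalars, and
\begin{equation}\label{eq:bezout}
r_i\equiv t_iB\pmod A\quad(i=1,2),\qquad \det G=A.
\end{equation}

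\subsection{Columns in a fixed number of cells}

Steps make an arbitrary column of polynomials longer.
We now describe columns that can follow the steps without needing more cells.
Put
\[\hat G=G\begin{pmatrix}x^{-\rho}&0\\0&x^{-\tau}\end{pmatrix}
=\begin{pmatrix}1&\beta\\\alpha&1\end{pmatrix}\begin{pmatrix}\hat r_1&0\\0&\hat t_2\end{pmatrix}.\]
This is a matrix over $\F[1/x]$ whose constant term is the identity.
For a \emph{type} $(e,f)$ of nonnegative integers, let
\begin{align*}
\V_G(e,f)&=\{v\in\F[x]^2:\ \deg(\hat G^{-1}v)_1<e,\ \deg(\hat G^{-1}v)_2<f\}\\
&=\{v\in\F[x]^2:\ \deg(v_1-\beta v_2)<e,\ \deg(v_2-\alpha v_1)<f\}.
\end{align*}
Both entries of such a $v$ have degree less than $\max(e,f)$.
It follows that
\begin{equation}\label{eq:onesided}
\V_G(e,f)=\{v\in\F[x]^2:\ \deg v_1<e,\ \deg(v_2-\alpha v_1)<f\}\qquad\text{if }e\ge f.
\end{equation}
Since $(SG)^{-1}Sv=G^{-1}v$, a forward step of degree $d\le e$ gives
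\begin{equation}\label{eq:equiv}
S\,\V_G(e,f)=\V_{SG}(e-d,f+d).
\end{equation}
Types always change in this way when a step is taken.
The \emph{code} of $v\in\V_G(e,f)$ is $(v_1\bmod x^e,\ v_2\bmod x^f)$.
It occupies $e+f$ cells, a number that steps preserve.
Columns are always stored by their codes.

\begin{lemma}\label{lem:divide}
Taking codes is a bijection from $\V_G(e,f)$ to $\F[x]_{<e}\times\F[x]_{<f}$.
If $e\ge\rho$ and $f\ge\tau$, every $v\in\V_G(e,f)$ can be written uniquely as
\[v=G\varphi+w,\qquad \varphi\in\F[x]_{<e-\rho}\times\F[x]_{<f-\tau},\quad w\in\V_G(\rho,\tau).\]
Given $G$, the map $v\mapsto(\varphi,w)$ and its inverse are over-place and take time $O(\D(e+f))$.
\end{lemma}
\begin{proof}
Both $\hat G$ and $\hat G^{-1}$ preserve the vectors of negative degree.
Hence $v\mapsto u=\fl{\hat G^{-1}v}$ is a bijection of $\F[x]^2$, with inverse $u\mapsto\fl{\hat Gu}$.
It maps $\V_G(e,f)$ onto $\F[x]_{<e}\times\F[x]_{<f}$.
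The code of $v$ is the image of $u$ under the bijection of Lemma~\ref{lem:tri} with $H=\hat G$, which proves the first claim.

Next, $v=G\varphi+w$ is equivalent to $u=(x^\rho\varphi_1,x^\tau\varphi_2)+\fl{\hat G^{-1}w}$.
This gives existence and uniqueness.
To compute the decomposition, convert the code of $v$ into $u$ by Lemma~\ref{lem:tri}.
The high coefficients of $u$ are $\varphi$.
Convert the low ones into the code of $w$ by the same lemma, with bounds $(\rho,\tau)$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $S$ be the forward or backward step of a state $G$ of shape $(\rho,\tau)$.
Then $G$ and $k$ columns of $\V_G(\rho,\tau)$ can be multiplied by $S$ over-place in time $O((k+1)\D(\rho+\tau))$.
\end{lemma}
\begin{proof}
We first treat $G$.
The top $d$ cells of $r_2$ hold $0,\dots,0,c$, which reveals $d$ and $c$.
Scale the other cells of $r_2$ to obtain $r_2/c$.
Divide $r_1$ by $r_2/c$ over-place and scale the remainder by $-c$.
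This produces the first column of $SG$, and leaves $q$ in $d$ cells.
Then convert $(q,-ct_1)$ into $qt_2-ct_1$ by an inverse division.
Finally, write $t_2/c$ in the $\tau$ cells of $t_2$ and the $d$ cells that held $0,\dots,0,c$.

Now let $v\in\V_G(\rho,\tau)$ and $v'=Sv$.
We have $\deg v_2<\max(\tau,\rho-d)$, by~\eqref{eq:onesided} if $\rho\ge\tau$ and trivially otherwise.
With $h=\min(\rho,\tau+d)$, we make three conversions, all within $\rho+\tau$ cells:
\[\text{code of }v\ \longrightarrow\ (v_1\bmod x^h,\ v_2)\ \longrightarrow\ (v'_1,\ v'_2\bmod x^h)\ \longrightarrow\ \text{code of }v'.\]
The first is made before $G$ is changed.
It is the identity if $\rho-d\le\tau$.
Otherwise $v_1$ is entirely stored, and~\eqref{eq:onesided} gives
\[\fl{v_2/x^\tau}=\bigl\lfloor x^d\alpha\,\fl{v_1/x^{\tau+d}}\bigr\rfloor,
\qquad x^d\alpha=c\,\widehat{(r_2/c)}\,\hat r_1^{-1}.\]
So Lemma~\ref{lem:tri} turns the top of $v_1$ into the top of $v_2$.
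The second conversion is made while $q$ is stored.
Since $v'_2=qv_2-cv_1$ and $v'_1=v_2/c$, it consists of two scalings and one accumulated truncated product.
The third is made once $SG$ is stored.
It is the inverse of the first conversion for the backward step of $SG$, which has the same value of $h$.
\end{proof}

\subsection{Frames}

Let $J=[a,b]$ be an interval of integers and let $G$ be a state at a position $p\in J$.
The \emph{$J$-frame} of $G$ consists of the coefficients of $x^{-1},\dots,x^{-2(b-p)}$ in $\alpha$ and those of $x^{-1},\dots,x^{-2(p-a)}$ in $\beta$.
It occupies $2(b-a)$ cells.
A type $(e,f)$ \emph{fits} $J$ if
\[-2(p-a)-1\le e-f\le2(b-p)+1.\]
Steps preserve this condition.
The first part of the next lemma is a two-sided form of the truncation property behind all half-gcd algorithms, which goes back to Lehmer~\cite{Lehmer}.

\begin{lemma}\label{lem:frame}
Let $G$ and $G'$ be states, possibly of different shapes, with the same position $p\in J$ and the same $J$-frame.
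\begin{enumerate}
\item If $G$ has a forward or backward step $S$ that ends in $J$, then $G'$ has the same step, and $SG$ and $SG'$ have the same $J$-frame.
\item If $(e,f)$ fits $J$, then $\V_G(e,f)=\V_{G'}(e,f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ be a forward step of degree $d\le b-p$.
Then $\deg\alpha=-d$ and $\deg(\alpha-\alpha')<-2(b-p)\le-2d$.
So $\alpha'$ has the same degree and leading coefficient as $\alpha$, and
\[\deg(1/\alpha-1/\alpha')=\deg(\alpha-\alpha')+2d<-2(b-p-d)\le0.\]
The quotients therefore agree.
By~\eqref{eq:step}, the slopes of $SG$ are $c(q-c/\alpha)$ and $1/(c(q-c\beta))$.
The first agrees with that of $SG'$ to the required order, by the displayed bound.
The second differs from that of $SG'$ by a series of degree $\deg(\beta-\beta')-2d<-2(p+d-a)$.

For the second claim, assume $e\ge f$ by symmetry.
Then $\deg(\alpha-\alpha')\le-2(b-p)-1\le f-e$, so replacing $\alpha$ by $\alpha'$ does not change~\eqref{eq:onesided}.
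\end{proof}

\begin{lemma}\label{lem:split}
Let $m=2(b-p)\le\rho$ and $m'=2(p-a)\le\tau$.
The columns of a state $G$ of shape $(\rho,\tau)$ satisfy
\[r\in\V_G(\rho+1,\rho-m),\qquad t\in\V_G(\tau-m',\tau+1),\]
and both types fit $J$.
The map that sends $G$ to its $J$-frame and the codes of $r$ and $t$, without their leading ones, is a bijection of $\F^{2(\rho+\tau)}$.
This map and its inverse are over-place and take time $O(\D(\rho+\tau))$.
\end{lemma}
\begin{proof}
We have $\hat G^{-1}r=(x^\rho,0)$ and $\hat G^{-1}t=(0,x^\tau)$.
The differences $e-f$ are $m+1$ and $-m'-1$.
The two codes consist of all cells of $G$ except the top $m$ cells of $r_2$ and the top $m'$ cells of $t_1$.
Lemma~\ref{lem:tri} converts these remaining cells into the frame, because $\fl{x^m\alpha}=\fl{\hat r_1^{-1}\fl{r_2/x^{\rho-m}}}$, and likewise for $\beta$.
\end{proof}

We call this map \emph{splitting} $G$ along $J$, and its inverse \emph{joining}.
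Since it is a bijection, a frame can be joined with cells of \emph{arbitrary} content.
By Lemma~\ref{lem:frame}, the steps that the resulting state takes inside $J$ do not depend on that content.

\section{In-place half-gcd}\label{sec:hgcd}

\subsection{A recursion that scrambles its workspace}

Let $J=[a,b]$ contain a true position, and let its size $s=b-a+1$ be a power of two.
We write $M_J$ for the product of the true steps leading from the first true position in $J$ to the last one.
Our aim is to multiply columns by $M_J$, knowing only the $J$-frame of the true state.
We call it the \emph{true $J$-frame}.

Let $R\ge s$, and let $p\in J$ be a true position.
A \emph{carrier} of \emph{width} $R$ is a state at $p$ that has the true $J$-frame and shape
\[(R+b-p,\ R+p-a).\]
By Lemma~\ref{lem:split}, joining the true frame with any $4R$ cells gives a carrier.
By Lemma~\ref{lem:frame}, a carrier has a step ending in $J$ exactly when the true state has one.
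The two steps are then equal, and the result is again a carrier of width $R$.

We can thus define a permutation $\pi_{J,R}$ of $\F^{4R}$: join with the true frame at the first true position in $J$, multiply by $M_J$, split, and keep the two codes.
Its inverse is obtained in the same way from the last true position, using $M_J^{-1}$.
This permutation depends only on $J$, $R$, $A$ and $B$.

A \emph{passenger} for $(J,R)$ at $p$ is a column of $\V_{G'}(e,f)$, where $G'$ is the true state at $p$, the type $(e,f)$ fits $J$, and
\[e\ge R+b-p,\qquad f\ge R+p-a.\]
True steps inside $J$ take passengers to passengers.
By Lemma~\ref{lem:frame}, $G'$ may be replaced by any state with the true $J$-frame.
In particular, Lemma~\ref{lem:divide} can divide a passenger by any carrier of width $R$.

Suppose that a state of shape $(\rho,\tau)$ has the true $J$-frame and satisfies
\begin{equation}\label{eq:margin}
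\rho-(b-p)\ge R+s,\qquad \tau-(p-a)\ge R+s.
\end{equation}
Then splitting it along $J$ yields two passengers for $(J,R)$.
Indeed, the type of $r$ has $e=\rho+1>R+b-p$ and $f=\rho-2(b-p)\ge R+s-(b-p)>R+p-a$, and the case of $t$ is symmetric.
The leading one of $r$ need not be kept after a division by a carrier.
Since $e>f$ and $e>R+b-p$, it becomes the leading coefficient of $u_1$, hence of $\varphi_1$, in the proof of Lemma~\ref{lem:divide}.
The same holds for $t$ and $\varphi_2$.

Carriers are built from two areas of memory, the \emph{tapes} $X$ and $Y$.
For each power of two $s\ge2$ up to the size of the initial interval, $X$ has a block $X_s$ of $4s$ cells and $Y$ has a block $Y_s$ of $8s$ cells.
Algorithm~\ref{alg:sweep} runs in one of three modes, which is fixed throughout the recursion:
\begin{center}
\begin{tabular}{cccc}
\toprule
Mode & Active block & Width $R$ & Block carried as passengers\\
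\midrule
$X$ & $X_s$ & $s$ & none\\
$Y$ & $Y_s$ & $2s$ & none\\
$XY$ & $X_s$ & $s$ & $Y_s$\\
\bottomrule
\end{tabular}
\end{center}
In mode $XY$, the block $Y_s$ is read as the two codes of a carrier of width $2s$, which is never actually joined.
That carrier satisfies~\eqref{eq:margin} with $R=s$, so its columns are passengers.

\begin{algorithm}[ht]
\caption{$\textsc{Sweep}(J)$: over-place multiplication of passengers by $M_J$.}\label{alg:sweep}
\begin{algorithmic}[1]
\Require $J$ of size $s$; the first true position $p$ in $J$; the true $J$-frame at $p$; passengers for $(J,R)$; the tapes of the chosen mode.
\Ensure $p$ is the last true position in $J$; the frame is the true one there; each passenger $v$ is replaced by $M_Jv$.
\If{$s=1$} \Return \EndIf
\State In mode $XY$, add the two columns coded by $Y_s$ to the passengers.
\State Join the frame and the active block into a carrier $G$ of width $R$.
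\State\label{l:div}Replace each passenger $v$ by $(\varphi,w)$, where $v=G\varphi+w$. \Comment{Lemma~\ref{lem:divide}}
\For{$I$ the left half of $J$, then the right half}
  \If{$p\in I$}
    \State Split $G$ along $I$.
    \State\label{l:rec}$\textsc{Sweep}(I)$, with all the $w$ and the two columns of $G$ as passengers.
    \State Join the $I$-frame and these two columns into $G$.
    \If{$I$ is the left half and $G$ has a forward step ending in $J$}
      \State\label{l:step}Apply this step to $G$ and to all the $w$, and update $p$. \Comment{Lemma~\ref{lem:step}}
    \EndIf
  \EndIf
\EndFor
\State\label{l:undiv}Replace each $(\varphi,w)$ by $G\varphi+w$. \Comment{Lemma~\ref{lem:divide}}
\State Split $G$ along $J$ into the frame and the active block.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sweep}
Algorithm~\ref{alg:sweep} is correct, and uses $O(1)$ extra cells and pointers outside the multiplication routine.
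Its effect on the tapes in use is the following.
For each size $\sigma\ge2$, let $I$ run from left to right over the dyadic subintervals of $J$ of size $\sigma$ that contain a true position.
Then $X_\sigma$ undergoes the permutations $\pi_{I,\sigma}$, and $Y_\sigma$ undergoes the permutations $\pi_{I,2\sigma}$.
If the initial call has at most one passenger, the time is $O(\D(n)+\D(s)\log^2s)$.
\end{proposition}
\begin{proof}
\emph{Correctness.}
We use induction on $s$.
If $s=1$, then $M_J$ is the identity.
Let $s\ge2$.
We claim that whenever the loop has reached a position $p$ through true steps of product $N$, the carrier and the columns $w$ are $N$ times their values after line~\ref{l:div}.

Consider the call in line~\ref{l:rec}, which has size $s/2$ and width $R/2$.
The carrier $G$ has the true $J$-frame, hence the true $I$-frame.
It satisfies~\eqref{eq:margin} for $(I,R/2)$, since both left-hand sides are at least $R\ge R/2+s/2$.
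So its columns are passengers for the call.

Each $w$ has type $(e,f)=(R+b-p,R+p-a)$, which is large enough for $(I,R/2)$.
Moreover $e-f=a+b-2p$.
This equals $2(b'-p)+1$ for the left half $[a,b']$, and $-2(p-a')-1$ for the right half $[a',b]$.
The type therefore fits either half, and $w$ is also a passenger for the call.

By induction, the call multiplies all these columns by $M_I$ and returns the true $I$-frame.
By Lemma~\ref{lem:frame}, this is the $I$-frame of $M_IG$, so joining gives $M_IG$.
After the left half, there is at most one true step from that half into the right one, and line~\ref{l:step} performs it.
The right half is thus entered at its first true position, if it has one.
This proves the claim, and the loop ends with $N=M_J$.

The quotients $\varphi$ have not changed.
In terms of the values after line~\ref{l:div}, line~\ref{l:undiv} therefore computes
\[(M_JG)\varphi+M_Jw=M_Jv.\]

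\emph{Tapes.}
The active block undergoes $\pi_{J,R}$, by the definition of that permutation.
In mode $XY$, the two columns coded by $Y_s$ are multiplied by $M_J$.
So $Y_s$ undergoes $\pi_{J,2s}$, exactly as in mode $Y$.
The smaller blocks are changed only by the recursive calls, and the statement about them follows by induction.

\emph{Space.}
Every operation preserves the number of cells that it acts on.
A call keeps its frame, its passengers and the tape blocks of index at most $s$ in an initial segment of the array, in a fixed order.
The data of a recursive call are this whole segment except the quotients $\varphi$, which we move to its end.
With $k$ passengers, all rearrangements within one call amount to $O(k+1)$ rotations.

A call receives the remainders $w$ of its parent, which all have the same type, and the two columns of its parent's carrier.
Hence all types and offsets are explicit functions of $J$, $p$, the depth and the parameters of the initial call.
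They can be recomputed with $O(1)$ pointers.
A dyadic interval determines its parent and the point at which the parent resumes.
So no stack is needed.

\emph{Time.}
A call at depth $j$ has size $\sigma=s/2^j$ and at most $4j+3$ passengers.
Each of them occupies $O(\sigma)$ cells, except for the passenger of the initial call, whose treatment costs $O(\D(n))$.
By Lemmas~\ref{lem:divide}, \ref{lem:step} and~\ref{lem:split}, the call costs
\[O\bigl((j+1)\D(\sigma)+(j+1)^2\sigma\bigr)\]
outside its recursive calls, where the second term pays for the rotations.
There are at most $2^j$ calls at depth $j$, and $j\le\log_2s$.
Depth $j$ thus costs $O((j+1)\D(s))$, and summing over $j$ gives the bound.
\end{proof}

The mirror image of Algorithm~\ref{alg:sweep} is a \emph{backward sweep}.
It goes from the last true position in $J$ to the first one, and visits the same intervals from right to left.
We store the two codes of a block in the same order in both directions.
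The backward sweep then applies the inverses of the permutations of Proposition~\ref{prop:sweep}, in the opposite order.

\subsection{Restoring the workspace}

By Proposition~\ref{prop:sweep}, a forward sweep of $J$ applies a permutation $\Pi_X$ to the contents of $X$ if it uses $X$, and a permutation $\Pi_Y$ to those of $Y$ if it uses $Y$.
Neither depends on the mode, on the passengers, or on the contents of the other tape.
Consider the following three sweeps:
\begin{equation}\label{eq:three}
\begin{array}{lccc}
&\text{frame}&X&Y\\\hline
\text{forward, mode }X&\text{advanced}&\Pi_X&\text{unused}\\
\text{backward, mode }XY&\text{moved back}&\Pi_X^{-1}&\Pi_Y^{-1}\\
\text{forward, mode }Y&\text{advanced}&\text{unused}&\Pi_Y
\end{array}
\end{equation}
Together they advance the frame and restore both tapes.
The tapes can therefore be borrowed.
Algorithm~\ref{alg:euclid} borrows them from one column of the true state while it moves the other column.
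It uses intervals short enough for the tapes to fit.

\begin{algorithm}[ht]
\caption{Over-place extended Euclidean algorithm.}\label{alg:euclid}
\begin{algorithmic}[1]
\Require A true state $G=(r\ \ t)$, its position $p$, and an integer $k$ with $p\le k\le n$.
\Ensure $G$ is the last true state of position at most $k$, and $p$ is its position.
\Loop
  \State $\lambda\gets\min\{p/16,\ (n-p)/16,\ k-p\}$.
  \If{$\lambda\ge1$}
    \State Let $s$ be the largest power of two at most $\lambda$. Split $G$ along $J=[p,p+s-1]$.
    \State\label{l:r}With $X$ inside the code of $t$, sweep $J$ twice in mode $X$:
    \Statex\hspace{5em}forwards with passenger $r$, then backwards with no passenger.
    \State\label{l:t}With $X$ and $Y$ inside the code of $r$, run the three sweeps~\eqref{eq:three}:
    \Statex\hspace{5em}the first with passenger $t$, the other two with no passenger.
    \State Join the frame and the two codes into $G$.
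  \EndIf
  \If{$G$ has no forward step ending at a position at most $k$} \Return \EndIf
  \State\label{l:single}Apply that step to $G$ and update $p$. \Comment{Lemma~\ref{lem:step}}
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\F$ be a field, let $A\in\F[x]$ be monic of degree $n$, and let $\deg B<n$.
Given any true state of $(A,B)$ in $2n$ writable cells, its position, and an integer $0\le k\le n$, one can overwrite it with the last true state of position at most $k$ in deterministic time $O(\M(n)\log^3n)$.
The algorithm uses $O(1)$ extra cells, and $O(1)$ pointers besides the stack of the multiplication routine.
In particular, it takes
\begin{itemize}
\item time $O(n\log^4n)$ with $O(1)$ pointers in the FFT case;
\item time $n\log^{O(1)}n$ with $O(\log\log n)$ pointers over any field.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $k\ge p$, and consider an iteration of Algorithm~\ref{alg:euclid} with $\lambda\ge1$.
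The shape of $G$ satisfies $\rho,\tau\ge16s$, so~\eqref{eq:margin} holds with $R=s$, and both columns are passengers.
Their codes have $2\rho-2(s-1)\ge30s$ and $2\tau\ge32s$ cells.
The two tapes together have fewer than $8s+16s$ cells, so they fit in either code.

Line~\ref{l:r} replaces $r$ by $M_Jr$.
Its backward sweep restores the position, the frame and the code of $t$.
Line~\ref{l:t} replaces $t$ by $M_Jt$ and advances the frame.
By~\eqref{eq:three}, it restores the cells that hold the code of $M_Jr$.
Joining therefore gives $M_JG$, the last true state in $J$, whose position is at most $k$.
Thus $G$ is a true state at the end of every iteration, and the stopping test gives correctness.
The space bound follows from Proposition~\ref{prop:sweep}, since $O(1)$ rotations bring the data of each sweep to the start of the array.

Each iteration except the last increases $p$ by at least $1$.
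If it uses an interval $J$, then line~\ref{l:single} leaves $J$, so the increase is at least $s>\lambda/2$.
In all cases the increase is at least $\max(1,\lambda/2)$.
Hence $p$ grows by a factor at least $33/32$, or $n-p$ drops to at most $31/32$ of its value, or $k-p$ is at least halved.
These three integers vary monotonically in $[0,n]$, so there are $O(\log n)$ iterations.

An iteration costs $O(\D(n)+\D(s)\log^2s)$, where the second term is absent if $\lambda<1$.
The intervals $J$ are disjoint subsets of $[0,n]$, so their sizes add up to at most $n+1$.
Since $\D(s)/s$ is nondecreasing, the total time is $O(\D(n)\log^2n)$.

If $k<p$, the mirror image of Algorithm~\ref{alg:euclid} reaches the first true state of position at least $k$.
We then take one more backward step if this position exceeds $k$.
The two special cases follow from the values of $\M$ given in Section~\ref{sec:model}.
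\end{proof}

\section{In-place gcd, modular inverse and resultant}\label{sec:appl}

Let $g$ be the monic gcd of $A$ and $B$.
Let $U,V$ be the B\'ezout coefficients, with $UA+VB=g$ and $\deg V<n-\deg g$.

\begin{corollary}\label{cor:appl}
Let $A$ be monic of degree $n$ and let $\deg B<n$, both in writable cells.
Each of the following can be done within the time and space bounds of Theorem~\ref{thm:main}.
\begin{enumerate}
\item Overwrite $(A,B)$ with $(g,A/g,V)$, or conversely.
\item Decide whether $B$ is invertible modulo $A$. If it is, overwrite $B$ with $B^{-1}\bmod A$; otherwise restore $B$. In both cases $A$ is restored.
\item For $0\le k<n$, overwrite $(A,B)$ with a state that solves the rational reconstruction problem $r_2\equiv t_2B\pmod A$, with $t_2$ monic, $\deg t_2\le k$ and $\deg r_2<n-k$.
\item Add $g$, $U$ and $V$ to three output arrays of arbitrary content, and restore $A$ and $B$.
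\item Compute $\Res(A,B)$, and restore $A$ and $B$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the last true state, $r_1=g$ and $r_2=0$.
By~\eqref{eq:bezout}, $t_2=A/g$ and $t_1=V$.
Theorem~\ref{thm:main} reaches this state with $k=n$ and returns from it with $k=0$.
This proves the first claim.
It also proves the second, since $g=1$ exactly when the last position is $n$.
For the third, the last true state of position at most $k$ has $\deg t_2\le k$.
Either $r_2=0$, or the next position $n-\deg r_2$ exceeds $k$.

To accumulate $g$ and $V$, go to the last state, add them to the outputs, and come back.
If $B=0$, then $U=1$.
Otherwise let $c,q$ be the parameters of the first step.
The row $(U,V)$ is the first row of the product of all steps.
By~\eqref{eq:step}, $U=-cV'$, where $V'$ is the second B\'ezout coefficient of the pair $(B/c,\ qB-cA)$.
If $B$ is constant, then $V'=0$.
Otherwise form this pair by an over-place division, accumulate $-cV'$ as above, and undo the division.

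For monic $r_1$, the resultant $\Res(r_1,r_2)$ is the product of the values of $r_2$ at the roots of $r_1$.
Let a step lead to $(r'_1,r'_2)$, and put $\rho'=\rho-d$.
We have $r_2=cr'_1$, and $r_1=-r'_2/c$ at the roots of $r'_1$.
Hence
\[\Res(r_1,r_2)=(-1)^{(\rho+1)\rho'}c^{\,d}\,\Res(r'_1,r'_2),\qquad \rho=n-p.\]
In Algorithm~\ref{alg:euclid} with $k=n$, consider line~\ref{l:single} and the first sweep of each iteration.
Together they perform every true step exactly once, and $c$, $d$ and $p$ are known at that moment.
We collect the product of the above factors in one extra cell, at a total cost $O(n)$.
This product is the resultant if $g=1$, and otherwise the resultant is zero.
Finally we return to $G_0$.
\end{proof}

Table~\ref{tab:gcd} compares these bounds with those of the two classical approaches.

\begin{table}[ht]\centering
\caption{Overwriting $B$ with $B^{-1}\bmod A$ in degree $n$, with $A$ writable and restored.}\label{tab:gcd}
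\begin{tabular}{lccc}
\toprule
Algorithm & Time & Extra cells & Pointers\\
\midrule
Classical, with shared registers~\cite{PZ,KZ} & $O(n^2)$ & $O(1)$ & $O(1)$\\
Half-gcd~\cite{Moenck,BGY} & $O(\M(n)\log n)$ & $\Theta(n)$ & $O(\log n)$\\
Algorithm~\ref{alg:euclid}, FFT case & $O(n\log^4n)$ & $O(1)$ & $O(1)$\\
Algorithm~\ref{alg:euclid}, any field & $n\log^{O(1)}n$ & $O(1)$ & $O(\log\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

When its inputs are writable, the extended Euclidean algorithm for polynomials reduces to in-place accumulating multiplication, with polylogarithmic overhead and a constant number of extra field elements.
Gcds, modular inverses, rational reconstructions and resultants can therefore be computed in-place in quasi-linear time over every field.

Our bound exceeds that of the half-gcd algorithm by a factor $\log^2n$.
One logarithm comes from the triangular maps of Lemma~\ref{lem:tri}, and the other from the number of passengers.
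We do not know whether they can be removed, or whether the modulus $A$ can be kept read-only.
We also leave open the case of integers, where carries break the exact cell counts that our proofs use.

\end{document}
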